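# The Worst-Case Lag of Short Recurrences behind GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Faber and Manteuffel excludes optimal short recurrences for general non-Hermitian linear systems, and quasi-minimal residual iterations were designed to be nearly optimal instead. We determine how close to optimal a short recurrence can be, in exact arithmetic, when its coefficients may be chosen with full knowledge of the system. Consider matrices with $\|I-A\|_2\le\rho<1$ and eigenvector condition number at most $\kappa$, and polynomial iterations that keep a fixed number $m\ge3$ of vectors. We prove that the number of extra steps the best such iteration needs to match each of the first $n$ GMRES residual norms is, in the worst case, of exact order $\min\{n,\log(n\kappa)\}$. The constants depend on $m$ and $\rho$. For normal matrices, the best attainable ratio to the GMRES residual norm over the first $n$ steps lies, in the worst case, between two positive powers of $n$. The lower bounds apply to QMR and TFQMR with any left starting vector and bounded look-ahead.

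## §1. Introduction

A polynomial iteration for a nonsingular linear system

$$Ax=b \tag{1}$$

produces residual vectors $r_n=\psi_n(A)r_0$, where the *residual polynomial* $\psi_n$ has degree at most $n$ and $\psi_n(0)=1$. We write $\mathcal P_n$ for the complex polynomials of degree at most $n$, and $\|\psi\|:=\|\psi(A)r_0\|_2$. The best possible choice is a solution $\psi_n^{\rm opt}$ of

$$\min_{\psi\in\mathcal P_n:\ \psi(0)=1}\|\psi\|. \tag{2}$$

GMRES [18] realizes this choice, at the price of one additional stored vector per step.

For Hermitian $A$, three-term recurrences suffice for (2). Faber and Manteuffel [7] showed that optimal short recurrences of this type exist essentially only when the adjoint of $A$ is a polynomial of low degree in $A$. Coupled recurrences cover some further special matrices [2]. The QMR algorithm of Freund and Nachtigal [10] keeps the recurrences short and gives up exact optimality. Freund [8,9] described it by means of *quasi-kernel polynomials*. He proved that these are optimal up to the square root of the condition number of the Gram matrix of the underlying basis [9, Theorem 2].

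This leaves open how small the loss can be made by a good choice of recurrence. Greenbaum discusses this question in [11, Chapter 6], and its relation to the left starting vector of the Lanczos process in [12].

In this paper, we answer the question up to constants for matrices with $\|I-A\|_2\le\rho<1$. We allow every polynomial iteration that keeps a fixed number $m\ge3$ of vectors, and we ask by how many steps it trails GMRES during the first $n$ steps. For Hermitian matrices the best iteration does not trail at all. We show that its worst-case lag is of order $\log n$ for normal matrices, of order $n$ for general matrices, and of order

$$\min\{n,\ \log(n\kappa)\}$$

for matrices with eigenvector condition number at most $\kappa$.

The central result is the lower bound for normal matrices. It also shows that no iteration with bounded storage stays within a constant factor of GMRES on all normal matrices, however its coefficients are obtained. The proof starts from a small loss of Faber–Manteuffel type on a fixed finite set. We then build a spectrum that contains this set at many scales, and we show that the losses at the different scales multiply.

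The upper bound is attained by Richardson's iteration with a suitable ordering of the eigenvalues. It combines two known tools: the volume sampling identity [5,6] and Lyons' monotone coupling of determinantal measures [14]. Shah and Urschel [19] used this coupling to find row orderings with polynomial growth in Gaussian elimination, and our use of it is parallel to theirs. Earlier work on ordering Richardson parameters, such as [17], aims at the asymptotic convergence factor of a given set. The recent lower bounds [3,4] on matrix-vector products allow unlimited storage, so they do not separate short recurrences from GMRES.

Three restrictions should be kept in mind. First, arithmetic is exact, and the upper bounds are existence statements that use spectral information. Second, the results concern a single run that has to follow GMRES at all steps. One prescribed step can always be matched by factoring $\psi_n^{\rm opt}$. Third, the matrices in the lower bounds depend on $n$, and for normal matrices the constants come from a compactness argument.

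In §2 we define the iterations under study and state the main theorem. The upper bounds are proved in §3. In §4 we establish an inequality for functions on product sets, which is turned into the lower bound for normal matrices in §5. Nonnormal matrices are treated in §6, and QMR and TFQMR in §7.

All vectors and matrices are complex, $\mathcal P_\infty$ is the space of all polynomials, and $\kappa_2(V):=\|V\|_2\|V^{-1}\|_2$. For functions on a finite set, $\operatorname{avg}$ denotes the arithmetic mean, $(f,g):=\operatorname{avg}f\bar g$, and $\|f\|:=(f,f)^{1/2}$.

## §2. Recurrences with Bounded Memory

We use a notion of short recurrence that restricts only the number of vectors.

**Definition 1.** *A sequence of residual polynomials $\psi_n\in\mathcal P_n$, $n=0,1,\ldots$, has memory $m$ if there are subspaces $U_n\subset\mathcal P_\infty$ such that, for all $n$,*

$$\dim U_n\le m,\qquad \psi_n\in U_n,\qquad U_{n+1}\subseteq U_n+\lambda U_n. \tag{3}$$

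The spaces $U_n$ may depend on $A$ and $r_0$ in any way. An iteration that terminates or breaks down is continued by repeating its last polynomial.

Memory 1 means $\psi_{n+1}=(1-\alpha_n\lambda)\psi_n$, which is Richardson's iteration. The quasi-kernel polynomials derived from a basis $\varphi_0,\varphi_1,\ldots$ with $\deg\varphi_j=j$ are, by [8, Theorem 3.2],

$$\psi_n=\frac{\sum_{j=0}^n\overline{\varphi_j(0)}\,\varphi_j}{\sum_{j=0}^n|\varphi_j(0)|^2}.$$

If the basis obeys a three-term recurrence, then (3) holds with $U_n=\operatorname{span}\{\psi_n,\varphi_n,\varphi_{n-1}\}$. Thus QMR without look-ahead has memory 3, and so does the optimal iteration for a Hermitian matrix.

More generally, suppose that a method stores $k$ vectors of the form $\varphi(A)r_0$, among them $x_n-x_0$. Suppose also that each step replaces them by linear combinations of these vectors and their products with $A$. If $U_n'$ is the span of the stored polynomials, then $U_n=\mathcal P_0+\lambda U_n'$ shows that the method has memory $k+1$. Vectors that serve only to compute coefficients need not be counted. This covers TFQMR, look-ahead variants with bounded block size, and restarted or truncated methods of fixed length.

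For $0<\rho<1$ and $1\le\kappa<\infty$, let $\mathcal A(\rho,\kappa)$ be the set of square matrices, of any order, such that

$$\|I-A\|_2\le\rho,\qquad A=VDV^{-1}\ \text{ with } D \text{ diagonal and }\kappa_2(V)\le\kappa.$$

For $\kappa=\infty$ only the first condition is imposed. The case $\kappa=1$ is that of normal matrices.

**Definition 2.** *The lag $d_m(n;\rho,\kappa)$ is the least integer $d\ge0$ with the following property. For every $A\in\mathcal A(\rho,\kappa)$ and every $r_0$, some sequence with memory $m$ satisfies*

$$\min_{i\le j+d}\|\psi_i\|\le\|\psi_j^{\rm opt}\|,\qquad j=0,1,\ldots,n.$$

Our main result is the following.

**Theorem 3.** *Let $m\ge3$ and $0<\rho<1$. There are positive constants $c_1,c_2,n_0$, depending only on $m$ and $\rho$, such that for all $n\ge n_0$ and $1\le\kappa\le\infty$,*

$$c_1\min\{n,\log(n\kappa)\}\ \le\ d_m(n;\rho,\kappa)\ \le\ c_2\min\{n,\log(n\kappa)\}. \tag{4}$$

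The proof occupies §§3–6. The lower bounds use Definition 1 only through the next lemma.

**Lemma 4.** *Let $(\psi_n)$ have memory $m$.*

(a) *For all integers $n\ge0$ and $w\ge1$,*

$$\dim\operatorname{span}\{\lambda^i\psi_j\mid 0\le i<w,\ n\le j<n+w\}<2mw. \tag{5}$$

(b) *Let $\psi_n'$ be the first polynomial of least norm among $\psi_0,\ldots,\psi_n$. Then $(\psi_n')$ has memory $m+1$.*

**Proof:** By (3), all polynomials in (5) belong to $U_n+\lambda U_n+\cdots+\lambda^{2w-2}U_n$. This gives (a). Since $\psi'_{n+1}$ is either $\psi'_n$ or $\psi_{n+1}$, the spaces $U_n+\operatorname{span}\{\psi_n'\}$ give (b). ■

## §3. Upper Bounds

Let $A$ be nonsingular and normal, and let $r_0\ne0$. Denote by $\lambda_1,\ldots,\lambda_J$ the distinct eigenvalues in whose eigenspaces $r_0$ has a nonzero component. Then

$$\|\psi\|^2=\sum_{i=1}^J\mu_i|\psi(\lambda_i)|^2\quad\text{with}\quad\mu_i>0,$$

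and we represent $\psi$ by the vector $(\sqrt{\mu_i}\,\psi(\lambda_i))_i\in\mathbf C^J$. Choose an orthonormal basis $g_1,\ldots,g_J$ of $\mathbf C^J$ whose first $n$ members span the image of $\lambda\mathcal P_{n-1}$, for every $n\le J$. For a set $S\subseteq\{1,\ldots,J\}$ with $n$ elements, put

$$\pi_n(S):=\bigl|\det[g_k(i)]_{i\in S,\,k\le n}\bigr|^2.$$

By the Cauchy–Binet formula, $\pi_n$ is a probability distribution.

**Lemma 5** (Lyons [14]). *There is a random ordering of $\{1,\ldots,J\}$ such that, for each $n$, the set of its first $n$ elements has distribution $\pi_n$.*

**Proof:** We recall the short argument. The determinants above are the coordinates of $\xi_n=g_1\wedge\cdots\wedge g_n$. Contraction with $g_{n+1}$ has norm at most 1 and maps $\xi_{n+1}$ to $\pm\xi_n$. It computes the coordinate $S$ from coordinates $T\supset S$ only. Hence the $\pi_n$-measure of any family of sets is at most the $\pi_{n+1}$-measure of the family of their supersets. By the max-flow min-cut theorem, $\pi_n$ and $\pi_{n+1}$ have a coupling with $S\subset T$. These couplings can be joined into a Markov chain. ■

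**Theorem 6.** *Let $A=VDV^{-1}$ be nonsingular, with $D$ diagonal and $\kappa=\kappa_2(V)$. The distinct eigenvalues $\lambda_1,\ldots,\lambda_J$ present in $r_0$ have a random ordering for which the Richardson polynomials*

$$\psi_n(\lambda)=\prod_{i=1}^{\min\{n,J\}}(1-\lambda/\lambda_i) \tag{6}$$

*satisfy*

$$\mathbf E\,\|\psi_n\|^2\le\kappa^2(n+1)\,\|\psi_n^{\rm opt}\|^2,\qquad n\ge0. \tag{7}$$

*In particular, there is one ordering such that*

$$\|\psi_n\|\le\kappa\sqrt n\,(n+1)\,\|\psi_n^{\rm opt}\|\qquad\text{for all }n\ge1. \tag{8}$$

**Proof:** Passing from $(A,r_0)$ to $(D,V^{-1}r_0)$ changes each ratio of residual norms by a factor of at most $\kappa$. We may therefore assume that $A$ is normal and $\kappa=1$. For $n\ge J$ both sides of (7) and (8) vanish, so let $n<J$. We use the ordering of Lemma 5.

Let $M$ be the matrix whose columns are $g_1,\ldots,g_n$ and the vector representing the constant 1. Then $\det(M^HM)=\|\psi_n^{\rm opt}\|^2$.

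For a set $S$ with $n$ elements, put $\psi_S=\prod_{i\in S}(1-\lambda/\lambda_i)$. Since $\psi_S-1\in\lambda\mathcal P_{n-1}$, we can replace the last column of $M$ by the vector representing $\psi_S$ without changing any maximal minor. This vector vanishes on $S$. Hence the minor with rows $S\cup\{i\}$, $i\notin S$, satisfies

$$|\det M_{S\cup\{i\}}|^2=\pi_n(S)\,\mu_i|\psi_S(\lambda_i)|^2.$$

Now sum over $S$ and $i\notin S$. Each maximal minor occurs $n+1$ times, so the Cauchy–Binet formula gives (7) with equality.

It follows that

$$\mathbf E\sum_{n=1}^{J-1}\frac{\|\psi_n\|^2}{n(n+1)^2\,\|\psi_n^{\rm opt}\|^2}=\sum_{n=1}^{J-1}\frac1{n(n+1)}<1.$$

For some ordering the sum on the left is less than 1, and this ordering satisfies (8). ■

We can now prove the upper bound in (4). First, for every matrix, the familiar doubling device gives a lag of at most $3n$. In phase $k=0,1,\ldots$, we build $\psi^{\rm opt}_{2^k}$ by Horner's rule in $2^k$ steps. We store the constant 1, the current Horner polynomial, and the last completed polynomial, which serves as $\psi_i$. This sequence has memory 3, and it matches step $j\ge1$ of GMRES before step $4j$.

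Second, multiplication by $(1-\lambda)^d$ shows that $\|\psi^{\rm opt}_{j+d}\|\le\rho^d\|\psi_j^{\rm opt}\|$. For $\kappa<\infty$, let

$$d=\left\lceil\frac{\log(\kappa(5n)^{3/2})}{\log(1/\rho)}\right\rceil.$$

If $d\le3n$, then (8) gives $\|\psi_{j+d}\|\le\kappa(5n)^{3/2}\rho^d\|\psi_j^{\rm opt}\|\le\|\psi_j^{\rm opt}\|$ for $j\le n$. Therefore $d_m(n;\rho,\kappa)\le\min\{3n,d\}$, as required.

## §4. Accumulation of Losses on Product Sets

In this section, $m\ge1$ is fixed and $s:=4m+2$. We first find a set whose orthogonal polynomials violate (5).

**Lemma 7.** *There is a set $Z\subset\mathbf C$ of $K\ge s^2+2s$ points with the following property. If $q_0=1,q_1,\ldots,q_{K-1}$ are orthonormal polynomials for the uniform probability measure on $Z$, with $\deg q_b=b$, then the $s^2$ functions*

$$t^iq_b(t),\qquad 0\le i<s,\quad s^2\le b<s^2+s, \tag{9}$$

*are linearly independent on $Z$.*

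**Proof:** A Hermitian positive definite matrix $G$ of order $s^2+s$, regarded as the Gram matrix of the monomials, determines monic orthogonal polynomials $\varphi_b$ for $b<s^2+s$. Let $\Gamma(G)$ be the determinant formed by the coefficients of $1,t,\ldots,t^{s^2-1}$ in the polynomials $t^i\varphi_b$, with $i$ and $b$ as in (9). The function $\Gamma$ is real analytic on the convex set of positive definite matrices.

It does not vanish identically. Indeed, we may declare the polynomials

$$t^b\quad(b<s^2),\qquad t^b+t^{s(b-s^2)}\quad(s^2\le b<s^2+s)$$

to be orthonormal, and then $\Gamma$ is the determinant of a permutation matrix.

The Gram matrices of finitely supported positive measures form a convex cone. Since the functions $t^i\bar t^j$ are linearly independent on $\mathbf C$, this cone spans the Hermitian matrices, and so it has interior points. Hence some finitely supported measure has a positive definite Gram matrix with $\Gamma\ne0$.

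These properties persist under scaling and under small perturbations. We make the weights rational and split the atoms into nearby distinct points of equal weight, at least $s^2+2s$ in total. The polynomials (9) are then linearly independent. Their degrees are less than $K$, so they remain independent on $Z$. ■

We fix such a set $Z$, and we define a probability distribution on $\{0,\ldots,K-1\}$ by

$$p_0=\frac12+\frac1{2K},\qquad p_b=\frac1{2K}\quad(1\le b<K).$$

The next lemma gives a loss that is uniform with respect to arbitrary weights on $Z$. Later, the weights will be the losses already incurred at finer scales.

**Lemma 8.** *There is $\eta>0$ with the following property. Let $y$ be a positive function on $Z$, let $u_0=1$, and let $u_b\in q_b+\mathcal P_{b-1}$ for $1\le b<K$. Then*

$$\Delta:=\sum_{b=0}^{K-1}p_b\log\operatorname{avg}\bigl(y|u_b|^2\bigr)-\operatorname{avg}\log y\ \ge\ 0.$$

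*If the functions $t^iu_b$, with $i$ and $b$ as in* (9)*, are linearly dependent on $Z$, then $\Delta\ge\eta$.*

**Proof:** Scaling $y$ does not change $\Delta$, so let $\prod_{z\in Z}y(z)=1$. With $\nu_b:=\operatorname{avg}(y|u_b|^2)$, we have

$$2\Delta=\log\operatorname{avg}y+\frac1K\sum_b\log\nu_b. \tag{10}$$

The first term is nonnegative by the inequality of arithmetic and geometric means. The matrix $[u_b(z)/\sqrt K]$ is the product of a unitary and a unit triangular matrix. Hence the Gram matrix of the $u_b$ with weight $y$ has determinant 1. By Hadamard's inequality, the second term in (10) is nonnegative as well.

Suppose that $\Delta\to0$ along a sequence of data. Then both terms in (10) tend to 0. The first gives $\operatorname{avg}(y-1-\log y)\to0$, and thus $y\to1$. Since

$$\nu_b\ge(\min y)\,\bigl(1+\|u_b-q_b\|^2\bigr),$$

the second then gives $u_b\to q_b$ for every $b$. By Lemma 7, the functions $t^iu_b$ are eventually independent. This proves the existence of $\eta$. ■

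We now pass to several variables. For an integer $j=b_1+b_2K+b_3K^2+\cdots$ with digits $0\le b_l<K$, let

$$q_j(t_1,t_2,\ldots):=\prod_lq_{b_l}(t_l),\qquad e_j(t_1,t_2,\ldots):=\prod_lt_l^{b_l}.$$

The functions $q_j$, $j<K^L$, form an orthonormal basis on $Z^L$, and

$$\mathcal F_j:=\operatorname{span}\{q_0,\ldots,q_j\}=\operatorname{span}\{e_0,\ldots,e_j\}.$$

The number of variables will be clear from the context. Note that $q_{b+Ka}(t,\cdot)=q_b(t)\,q_a(\cdot)$ for $0\le b<K$, and likewise for $e_{b+Ka}$.

**Theorem 9.** *There are constants $\gamma>0$ and $0<\theta\le1$, depending only on $m$, with the following property. Let $L\ge1$, let $X$ be a set of $h$ elements, and let $f_j$, $0\le j<K^L$, be functions on $X\times Z^L$ with $f_j(x,\cdot)\in\mathcal F_j$ for all $x\in X$. Assume that*

$$\dim\operatorname{span}\{g\,q_if_j\mid g\in\mathbf C^X,\ 0\le i<w,\ n\le j<n+w\}\le2mhw \tag{11}$$

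*whenever $n\ge0$, $w\ge1$, and $n+w\le K^L$. Then there is an index $j$ such that*

$$\|f_j(x,\cdot)\|\ge e^{\gamma L}\,|(f_j(x,\cdot),q_j)| \tag{12}$$

*for at least $\theta h$ points $x\in X$.*

**Proof:** For $0\le l\le L$, put $X_l:=X\times Z^l$. For $x\in X_l$ and $0\le a<K^{L-l}$, consider the following space of functions on $Z^{L-l}$:

$$S(x,a):=\operatorname{span}\bigl(\{e_a\}\cup\{f_j(x,\cdot)\mid\lfloor j/K^l\rfloor=a\}\bigr)\subseteq\mathcal F_a.$$

We measure its loss by

$$y_l(x,a):=\min\{\|g\|^2\mid g\in S(x,a),\ (g,q_a)=1\}.$$

Choose $\Lambda\ge2$ such that $\|t^b\|^2\le\Lambda|(t^b,q_b)|^2$ for all $b<K$. Since $e_a\in S(x,a)$, we have

$$1\le y_l(x,a)\le\Lambda^{L-l}. \tag{13}$$

Let $E_l$ be the expectation of $\log y_l(x,a)$ when $x$ is uniform on $X_l$ and the $L-l$ digits of $a$ are drawn independently from $(p_b)$. Then $E_L=0$. We claim that

$$E_{l-1}\ge E_l+\eta/2,\qquad l=1,\ldots,L. \tag{14}$$

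Fix $l$ and $a<K^{L-l}$, and let $x\in X_{l-1}$. For $0\le b<K$, let $g_b$ attain the minimum that defines $y_{l-1}(x,b+Ka)$, and put

$$u_b(z):=(g_b(z,\cdot),q_a),\qquad z\in Z.$$

The function $g_b$ is $q_{b+Ka}$ plus a combination of basis functions of smaller index. Therefore $u_0=1$ and $u_b\in q_b+\mathcal P_{b-1}$. Moreover, $g_b(z,\cdot)\in S((x,z),a)$ for each $z$. It follows that

$$y_{l-1}(x,b+Ka)=\operatorname{avg}_z\|g_b(z,\cdot)\|^2\ge\operatorname{avg}_z\bigl(y_l((x,z),a)\,|u_b(z)|^2\bigr).$$

By Lemma 8,

$$\sum_bp_b\log y_{l-1}(x,b+Ka)-\operatorname{avg}_z\log y_l((x,z),a)\ge0, \tag{15}$$

and the left side is at least $\eta$ if the functions $t^iu_b$, indexed as in (9), are dependent. We show that this happens for at least half of all $x\in X_{l-1}$.

Let $w=sK^{l-1}$, and let $\mathcal J$ be the set of $w$ consecutive integers $j$ with

$$s^2+Ka\le\lfloor j/K^{l-1}\rfloor<s^2+s+Ka.$$

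The products $gq_i$ with $g\in\mathbf C^X$ and $i<w$ span all products of a function on $X_{l-1}$ and a polynomial in $t_l$ of degree less than $s$. In particular, the first factor can be the indicator of a single point. Hence the space in (11), taken for the window $\mathcal J$, is the direct sum over $x\in X_{l-1}$ of the spaces

$$R(x):=\operatorname{span}\{t_l^if_j(x,\cdot)\mid0\le i<s,\ j\in\mathcal J\}.$$

Thus $\sum_x\dim R(x)\le2ms\,|X_{l-1}|$, and at least half of all $x$ satisfy $\dim R(x)\le4ms$.

For such an $x$, the $s^2$ functions $t_l^ig_b$, indexed as in (9), lie in

$$R(x)+\operatorname{span}\{t_l^k\,e_a(t_{l+1},\ldots,t_L)\mid s^2\le k\le s^2+2s-2\}.$$

This space has dimension at most $4ms+2s-1<s^2$, so these functions are dependent. Taking the inner product with $q_a$ in the last $L-l$ variables shows that the $t^iu_b$ are dependent. Averaging (15) over $x$ and $a$ now proves (14).

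Consequently $E_0\ge\eta L/2$, and some $j$ satisfies $\operatorname{avg}_{x\in X}\log y_0(x,j)\ge\eta L/2$. By (13), the proportion of $x\in X$ with $\log y_0(x,j)\ge\eta L/4$ is at least $\eta/(4\log\Lambda)$. Since $f_j(x,\cdot)\in S(x,j)$, we obtain (12) with $\gamma=\eta/8$ and $\theta=\min\{1,\eta/(4\log\Lambda)\}$. ■

## §5. A Lower Bound for Normal Matrices

We realize the product set $X\times Z^L$ as a limit of spectra. The spectra are iterated polynomial preimages, a construction familiar from orthogonal polynomials on Julia sets [1].

**Theorem 10.** *For every $m\ge1$ and $0<\rho<1$, there is a constant $B$ with the following property. For each integer $d\ge1$, there are a diagonal matrix $A$ of order $N\le B^d$ with $\|I-A\|_2\le\rho$, and a vector $r_0$, such that every sequence with memory $m$ satisfies*

$$\min_{i\le n+d}\|\psi_i\|>2^d\,\|\psi_n^{\rm opt}\|>0\qquad\text{for some }n<N. \tag{16}$$

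**Proof:** By Lemma 4(b), it suffices to prove the assertion, for every $m$, with $\|\psi_{n+d}\|$ in place of the minimum. Take $Z,K,\gamma,\theta$ from §4, and put $h:=\lceil(d+1)/\theta\rceil$. Then $d<h\le3d/\theta$. Choose $M$ and then a positive integer $L_0$, both depending only on $m$ and $\rho$, such that

$$\sqrt h\,(d+1)\Bigl(\frac{6e}{\rho\theta}\Bigr)^d\le M^d\quad\text{for all }d\ge1,\qquad e^{\gamma L_0}\ge4M. \tag{17}$$

Let $L:=L_0d$ and $N:=hK^L$. Then $N\le B^d$ for a suitable $B$. All these numbers stay fixed in the rest of the proof.

*The matrices.* Let $X$ consist of $h$ equally spaced points on the circle $|\lambda-1|=\rho/2$, and put

$$\Omega(\lambda)=\prod_{x\in X}(\lambda-x),\qquad\omega(t)=\prod_{z\in Z}(t-z).$$

For $\delta>0$, define polynomials in $\lambda$ by

$$T_1:=\Omega/\delta,\qquad T_{l+1}:=\omega(T_l)/\delta.$$

Thus $\deg T_l=hK^{l-1}$.

Let $\delta$ be small, and let $(x,z_1,\ldots,z_L)\in X\times Z^L$. Put $t_L=z_L$. For $l=L-1,\ldots,1$, let $t_l$ be the solution of $\omega(t_l)=\delta t_{l+1}$ near $z_l$. Finally, let $\lambda_\delta$ be the solution of $\Omega(\lambda_\delta)=\delta t_1$ near $x$. These solutions exist because the zeros of $\omega$ and $\Omega$ are simple. As $\delta\to0$,

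$$\lambda_\delta\to x,\qquad T_l(\lambda_\delta)=t_l\to z_l\quad(1\le l\le L). \tag{18}$$

For small $\delta$, the $N$ numbers $\lambda_\delta$ are therefore distinct and satisfy $|\lambda_\delta-1|\le\rho$.

Let $A_\delta$ be the diagonal matrix with these entries, and let $r_0=N^{-1/2}(1,\ldots,1)^T$. Through $\lambda_\delta$, each polynomial becomes a function on $X\times Z^L$, and the two meanings of $\|\cdot\|$ agree.

*A basis.* For $j<K^L$, let $Q_j:=q_j(T_1,\ldots,T_L)$. This polynomial has exact degree $hj$. Hence the polynomials

$$\lambda^kQ_j,\qquad0\le k<h,\quad0\le j<K^L, \tag{19}$$

form a basis of $\mathcal P_{N-1}$. By (18), they converge as functions to the $x^kq_j$, which form a basis of the functions on $X\times Z^L$. Consequently, polynomials in $\mathcal P_{N-1}$ of bounded norm have bounded coefficients in (19), uniformly for small $\delta$.

Next we evaluate at the origin. Since $\Omega(0)\ne0$, induction shows that $|T_l(0)|$ is of exact order $\delta^{-\sigma_l}$, where $\sigma_l=1+K+\cdots+K^{l-1}$. If $j$ has the digits $b_l$, then $|Q_j(0)|$ is of exact order $\delta^{-\sum_lb_l\sigma_l}$. The sum in the exponent increases strictly with $j$, because

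$$\sigma_{l+1}-(K-1)(\sigma_1+\cdots+\sigma_l)=l+1>0.$$

Thus

$$Q_i(0)/Q_j(0)\to0\qquad\text{for }i<j. \tag{20}$$

Since $hj<N$ and $\|Q_j\|\to1$, we also have

$$0<\|\psi^{\rm opt}_{hj}\|\le\frac{1+o(1)}{|Q_j(0)|}. \tag{21}$$

*Passage to the limit.* Suppose that, for every small $\delta$, some sequence with memory $m$ satisfies

$$\|\psi_{hj+d}\|\le2^d\,\|\psi_{hj}^{\rm opt}\|\qquad\text{for all }j<K^L. \tag{22}$$

Expand in the basis (19):

$$Q_j(0)\,\psi_{hj+d}=\sum_{i=0}^ju_{ji}Q_i,\qquad u_{ji}\in\mathcal P_{h-1},\quad u_{jj}\in\mathcal P_d. \tag{23}$$

By (21) and (22), the polynomials $u_{ji}$ remain bounded. Along a suitable sequence $\delta\to0$ they all converge, and we use the same symbols for the limits. The functions (23) then converge to

$$f_j=\sum_{i=0}^ju_{ji}(x)\,q_i,\qquad\text{with}\quad\|f_j\|\le2^d.$$

Evaluating (23) at 0 and using (20), we find that $u_{jj}(0)=1$ in the limit.

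The functions $f_j$ satisfy (11). Indeed, the multipliers $\lambda^kQ_i$ with $k<h$ and $i<w$ have degree less than $hw$. The steps $hj+d$ with $n\le j<n+w$ lie among $hw$ consecutive integers. By Lemma 4(a), the corresponding products span a space of dimension less than $2mhw$. Rank cannot increase in a limit, and the powers $x^k$, $k<h$, span $\mathbf C^X$. This gives (11).

*The contradiction.* By Theorem 9, there are an index $j$ and at least $\theta h\ge d+1$ points $x\in X$ at which $u:=u_{jj}$ satisfies

$$e^{\gamma L}|u(x)|\le\|f_j(x,\cdot)\|\le\sqrt h\,\|f_j\|\le\sqrt h\,2^d. \tag{24}$$

We interpolate $u\in\mathcal P_d$ at $d+1$ of these points. The $i$th nearest neighbor of a point of $X$ is at distance at least $\rho i/h$, and all points of $X$ have modulus less than 2. Each Lagrange basis polynomial is therefore bounded at 0 by

$$\frac{2^d}{d!\,(\rho/h)^d}\le\Bigl(\frac{2eh}{\rho d}\Bigr)^d\le\Bigl(\frac{6e}{\rho\theta}\Bigr)^d.$$

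Together with (17) and (24), this yields

$$1=|u(0)|\le M^d\,2^d\,e^{-\gamma L}\le2^{-d},$$

which is impossible. Hence, for some small $\delta$, no sequence with memory $m$ satisfies (22), and $A=A_\delta$ has the required property. ■

Take $d=\lfloor\log n/\log B\rfloor$ in Theorem 10. We see that, for each fixed $m$ and all large $n$, some normal matrix forces every sequence with memory $m$ to lose a factor $n^c$ against GMRES within the first $n$ steps. Here $c=c(m,\rho)>0$. By Theorem 6, the factor $(n+1)^{3/2}$ can be achieved for every nonsingular normal matrix, even with memory 1. We do not determine the best exponent.

## §6. A Lower Bound for Nonnormal Matrices

For nonnormal matrices, the orthogonal polynomials can be prescribed by declaring a basis to be orthogonal. This freedom also underlies the constructions of prescribed convergence curves in [13,16]. Here we must use it while keeping $\|I-A\|_2\le\rho$.

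Let $|u|_1$ denote the sum of the moduli of the coefficients of a polynomial $u$. We need Mahler's inequality [15],

$$|uv|_1\ge2^{-\deg u-\deg v}\,|u|_1|v|_1,\qquad u,v\ne0. \tag{25}$$

**Theorem 11.** *For every $m\ge1$ and $0<\rho<1$, there is a constant $B$ with the following property. For each integer $d\ge1$, there are a matrix $A\in\mathcal A(\rho,B^d)$ of order $N\le Bd$, and a vector $r_0$, such that every sequence with memory $m$ satisfies* (16).

**Proof:** As before, it suffices to consider $\|\psi_{n+d}\|$ in place of the minimum. In this proof, we set

$$s=2m,\qquad a=s(s+1),\qquad K=a+s,\qquad\Theta=2^{s+7}K,\qquad\beta=K\Theta^K.$$

Choose an integer $h_0$ with $2^{h_0}\ge2\beta/\rho$, and put

$$h=h_0d,\qquad N=hK,\qquad\varepsilon=\Theta^{-h},\qquad F=2^d.$$

Then $d<h$ and $F(\beta/\rho)^d\le2^h$.

*The matrix.* Define monic polynomials $\chi_0,\ldots,\chi_{K-1}$ by

$$\chi_i(z)=z^i\quad(i<a),\qquad\chi_{a+k}(z)=z^{a+k}+z^{(s+1)k}\quad(0\le k<s).$$

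On the space of polynomials in $\zeta$ modulo $\zeta^N-1$, declare the basis

$$\zeta^l\chi_i(\zeta^h),\qquad0\le l<h,\quad0\le i<K, \tag{26}$$

to be orthogonal, with norms $\beta^l\varepsilon^i$. Let $W$ be multiplication by $\zeta$, written in the normalized basis. Put $A=I-(\rho/\beta)W$, and let $r_0$ represent the constant 1. For $\psi\in\mathcal P_{N-1}$, the vector $\psi(A)r_0$ represents $\psi$ written in the variable $\zeta=(\beta/\rho)(1-\lambda)$. In particular, $\|\psi_n^{\rm opt}\|>0$ for $n<N$.

Group the basis (26) into blocks according to $l$. For $l<h-1$, the map $W$ sends block $l$ to block $l+1$ and multiplies norms by $\beta$. It sends the last block to the first. Multiplication by $z$ modulo $z^K-1$ has entries $0,\pm1$ in the basis $(\chi_i)$. Hence the norm of $W$ on the last block is at most $K\varepsilon^{-K}\beta^{1-h}\le\beta$. It follows that $\|W\|_2\le\beta$ and $\|I-A\|_2\le\rho$.

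In the monomial basis, multiplication by $\zeta$ is a cyclic shift, which is unitarily diagonalizable. The change from the monomials to (26) has the form $I+E$, with $\|E\|_2=1$ and $E^2=0$. Therefore $A$ has an eigenvector matrix with condition number at most $4\beta^h\varepsilon^{-K}$. For a suitable $B$, this is at most $B^d$, and $N\le Bd$.

*The form of a nearly optimal polynomial.* The origin $\lambda=0$ corresponds to $\zeta_*=\beta/\rho$. With $\xi=\zeta_*^h$, we have $\xi^j\le\chi_j(\xi)\le2\xi^j$. Using $\chi_j(\zeta^h)/\chi_j(\xi)$ as a residual polynomial, we get $\|\psi^{\rm opt}_{hj}\|\le\varepsilon^j\xi^{-j}$.

Suppose that a sequence with memory $m$ satisfies $\|\psi_{hj+d}\|\le F\|\psi_{hj}^{\rm opt}\|$ for all $j=a+k$, $0\le k<s$. Write

$$f_k:=\xi^j\psi_{hj+d}=u_k(\zeta)\,\chi_j(\zeta^h)+R_k(\zeta),\qquad u_k\in\mathcal P_d,\quad\deg R_k<hj.$$

Since $\|f_k\|\le F\varepsilon^j$, the coefficient of $\zeta^l\chi_i(\zeta^h)$ in $R_k$ has modulus at most $F\varepsilon\beta^{-l}$. Taking $|\cdot|_1$ with respect to $\zeta$, we obtain

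$$|R_k|_1\le4KF\varepsilon,\qquad|R_k(\zeta_*)|\le2KF\varepsilon\,h\rho^{-h}\xi^{j-1}\le\tfrac12\xi^j. \tag{27}$$

The last inequality uses $h\rho^{-h}/\xi=h\beta^{-h}\le1$ and $2KF\varepsilon\le2K(2/\Theta)^h\le1/2$. Since $f_k(\zeta_*)=\xi^j$, it follows that $|u_k(\zeta_*)|\ge1/4$. Hence

$$|u_k|_1\ge\tfrac14(\rho/\beta)^d. \tag{28}$$

*The contradiction.* We apply Lemma 4(a) with $w=hs$. The $hs^2=2mw$ polynomials $\zeta^if_k$, with $i<hs$ and $k<s$, must be linearly dependent. Thus there is a polynomial identity

$$\sum_{k=0}^{s-1}v_kf_k=0,\qquad v_k\in\mathcal P_{hs-1}\ \text{not all zero}.$$

We compare the coefficients of degree less than $ha$. In this range, $v_ku_k\chi_{a+k}(\zeta^h)$ contributes exactly $\zeta^{h(s+1)k}v_ku_k$. Since $\deg(v_ku_k)<h(s+1)$, these contributions involve disjoint sets of powers. By (25), (27), and (28),

$$2^{-h(s+1)}\,\tfrac14(\rho/\beta)^d\sum_k|v_k|_1\le\sum_k|v_ku_k|_1\le4KF\varepsilon\sum_k|v_k|_1.$$

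This gives $1\le16K\,2^{h(s+2)}\Theta^{-h}=16K(32K)^{-h}\le1/2$, which is impossible. ■

**Proof of Theorem 3:** The upper bound was shown in §3. Let $B\ge2$ be valid in both Theorem 10 and Theorem 11, and let $n\ge B$. Every class $\mathcal A(\rho,\kappa)$ contains the matrices of Theorem 10. Taking $d=\lfloor\log n/\log B\rfloor$ there, we obtain

$$d_m(n;\rho,\kappa)\ge\frac{\log n}{\log B}\ge1. \tag{29}$$

Furthermore,

$$d_m(n;\rho,\kappa)\ge\min\Bigl\{\frac nB,\ \frac{\log\kappa}{\log B}\Bigr\}. \tag{30}$$

If the minimum is less than 1, this follows from (29). Otherwise we apply Theorem 11 with $d$ equal to its integer part. The lower bound in (4) follows from (29) when $\kappa\le n$, and from (30) when $\kappa\ge n$. ■

## §7. Consequences for the QMR and TFQMR Algorithms

The free parameter of the Lanczos process is its left starting vector $w_0$. The preceding results show what can be gained by choosing it well. For simplicity, we consider the algorithms without look-ahead. Part (b) below holds equally for look-ahead with a fixed bound on the block size, with constants depending on that bound.

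**Corollary 12.** (a) *Let $A=VDV^{-1}$ be nonsingular, with $D$ diagonal, and let $r_0\ne0$. There is a left starting vector for which* QMR *reaches the solution without breakdown and, at every step $n$,*

$$\|r_n^{\rm QMR}\|_2\le\kappa_2(V)\,(n+1)^2\,\|\psi_n^{\rm opt}\|. \tag{31}$$

(b) *For $0<\rho<1$, there are constants $c>0$ and $n_0$ with the following property. For each $n\ge n_0$, there are a normal matrix $A$ with $\|I-A\|_2\le\rho$ and a vector $r_0$ such that every run of* QMR *or* TFQMR, *with any left starting vector, has a step $j\le n$ with*

$$\|r_i\|_2\ge n^c\,\|\psi_j^{\rm opt}\|>0\qquad\text{for all }i\le j+c\log n.$$

**Proof:** Both algorithms have bounded memory. Hence (b) is Theorem 10 with $d=\lfloor\log n/\log B\rfloor$.

For (a), order the eigenvalues so that (8) holds, and write $r_0=v_1+\cdots+v_J$ with $Av_i=\lambda_iv_i$. For $\tau>0$, choose $w_0$ such that $w_0^Tv_i=\tau^i$. The monic Lanczos polynomials $\varphi_n$ are formally orthogonal for the functional $\varphi\mapsto\sum_i\tau^i\varphi(\lambda_i)$. By Heine's formula [20, Chapter II],

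$$\varphi_n(\lambda)=\frac{\sum_{|S|=n}c_S\prod_{i\in S}(\lambda-\lambda_i)}{\sum_{|S|=n}c_S},\qquad c_S=\prod_{i\in S}\tau^i\prod_{\substack{i,k\in S\\ i<k}}(\lambda_i-\lambda_k)^2.$$

The denominator is the $n$th Hankel determinant. As $\tau\to0$, the term $S=\{1,\ldots,n\}$ dominates. For small $\tau$, there is thus no breakdown, and QMR terminates with the solution at step $J$. Moreover, $\varphi_n/\varphi_n(0)$ tends to the Richardson polynomial (6).

QMR minimizes the Euclidean norm of the coefficient vector of the residual polynomial in the basis $\varphi_j/\|\varphi_j\|$. Comparing with the residual polynomial $\varphi_n/\varphi_n(0)$, and using the Cauchy–Schwarz inequality as in [9, (14) and (15)], we get

$$\|r_n^{\rm QMR}\|_2\le\sqrt{n+1}\;\|\varphi_n/\varphi_n(0)\|,\qquad 1\le n<J.$$

By (8), the limit of the right side as $\tau\to0$ is strictly smaller than the right side of (31). Hence (31) holds at all steps once $\tau$ is small enough. ■

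For normal matrices with $\|I-A\|_2\le\rho$, (31) gives a lag of order at most $\log n$, as in §3. By Theorem 3, QMR with its best left starting vector therefore attains, on this class, the least possible order of worst-case lag among all iterations with fixed memory.

## References

1. Barnsley, M. F., J. S. Geronimo, and A. N. Harrington, Orthogonal polynomials associated with invariant measures on Julia sets, Bull. Amer. Math. Soc. **7** (1982), 381–384.
2. Barth, T. and T. Manteuffel, Multiple recursion conjugate gradient algorithms, Part I: sufficient conditions, SIAM J. Matrix Anal. Appl. **21** (2000), 768–796.
3. Chen, C., E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.
4. Dereziński, M., E. N. Epperly, and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
5. Dereziński, M. and M. K. Warmuth, Unbiased estimates for linear regression via volume sampling, Advances in Neural Information Processing Systems **30**, 2017.
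6. Deshpande, A., L. Rademacher, S. Vempala, and G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. **2** (2006), 225–247.
7. Faber, V. and T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, SIAM J. Numer. Anal. **21** (1984), 352–362.
8. Freund, R. W., Quasi-kernel polynomials and their use in non-Hermitian matrix iterations, J. Comput. Appl. Math. **43** (1992), 135–158.
9. Freund, R. W., Quasi-kernel polynomials and convergence results for quasi-minimal residual iterations, RIACS Technical Report 92.07, NASA Ames Research Center, 1992.
10. Freund, R. W. and N. M. Nachtigal, QMR: a quasi-minimal residual method for non-Hermitian linear systems, Numer. Math. **60** (1991), 315–339.
11. Greenbaum, A., *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.
12. Greenbaum, A., On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers, in *Numerical Analysis 1997*, Longman, Harlow, 1998.
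13. Greenbaum, A., V. Pták, and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. **17** (1996), 465–469.
14. Lyons, R., Determinantal probability measures, Publ. Math. Inst. Hautes Études Sci. **98** (2003), 167–212.
15. Mahler, K., An application of Jensen's formula to polynomials, Mathematika **7** (1960), 98–100.
16. Meurant, G. and J. Duintjer Tebbens, On the convergence of Q-OR and Q-MR Krylov methods for solving nonsymmetric linear systems, Preprint 2015-13, Nečas Center for Mathematical Modeling, 2015.
17. Reichel, L., The application of Leja points to Richardson iteration and polynomial preconditioning, Linear Algebra Appl. **154–156** (1991), 389–414.
18. Saad, Y. and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. **7** (1986), 856–869.
19. Shah, R. and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.
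20. Szegő, G., *Orthogonal Polynomials*, Fourth Edition, Amer. Math. Soc., Providence, 1975.
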